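# A Complexity Dichotomy for Well-Scaled Graphical CG–Regression Models

Claude

*Autonomous unpublished manuscript*

Running title: Tractability of CG–Regressions

ABSTRACT: Exact computation in conditional Gaussian (CG) models relies on strong decompositions, which can be exponentially expensive even on trees. We determine which graphs permit efficient computation when a model is given as a list of interaction terms and is well scaled, meaning that its coefficients and conditional covariance matrices are polynomially bounded. The deciding parameter is the weak width, the least treewidth obtainable by collapsing over some of the continuous responses. If it is bounded, the likelihood and the expectations needed for fitting can be computed to $p$ digits in time polynomial in $p$ and the size of the model. On every recursively enumerable class of graphs where it is unbounded, even crude approximation of the likelihood is W[1]-hard, provided the numbers of levels may grow. If the class is closed under minors, the problem is NP-hard with binary discrete variables. Under a tail bound, the algorithm extends to chain graphs with logistic regressions on continuous covariates.

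*Keywords:* chain graphs, collapsibility, computational complexity, rooted minors, TM algorithm, treewidth

## 1 Introduction

This paper asks which graphs allow the likelihood of a model for mixed discrete and continuous data to be computed efficiently. The models are the CG–distributions of Lauritzen and Wermuth (1989) and the CG–regressions obtained from them by fixing covariates. The two pure cases are understood. For continuous responses, linear algebra suffices on every graph. For discrete responses, bounded treewidth is sufficient and, under standard complexity assumptions, necessary (Grohe et al., 2001; Chandrasekaran et al., 2008; Kwisthout et al., 2010; Marx, 2010).

In the mixed case the standard tool is collapsibility. It was characterised by Frydenberg (1990) for joint models and by Didelez and Edwards (2004) for regressions; see also Wang et al. (2011), and Sokoloski (2024) for closed forms in other exponential families. Summing out a discrete variable before its continuous neighbours usually destroys the CG form. Exact algorithms therefore use *strong* decompositions (Leimer, 1989; Lauritzen, 1992), which may need a table over all the discrete variables even when the graph is a tree.

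Lerner and Parr (2001) showed that approximate inference in CG networks is NP-hard even on polytrees. Their reduction is from subset sum, and it needs exponentially large ratios between parameters. In practice one turns to discretisation (Kozlov and Koller, 1997) or numerical integration (Lerner et al., 2001). Koehler et al. (2022) obtain guarantees for Ising models by placing a grid on a few auxiliary Gaussian variables. To our knowledge, no necessary and sufficient graphical condition for tractability has been available for mixed models.

We give such a condition for well-scaled models. Collapse over some of the continuous responses, and treat the others as if they were discrete. The least treewidth obtainable in this way is the *weak width*. It can be 2 on graphs where both the ordinary treewidth and the cost of every strong decomposition are arbitrarily large. We show that bounded weak width allows computation to any number of digits in polynomial time. We also show that, when the numbers of levels are unrestricted and FPT $\ne$ W[1], no other recursively enumerable restriction on the graph does so.

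Notation and the computational problem are set out in § 2. The main result, Theorem 2, is proved in § 3. Its consequences for the TM algorithm and for maximum likelihood estimation follow in § 4. In § 5, Theorems 3 and 4 treat binary variables and chain graphs. Limitations and open questions are collected in § 6.

## 2 Basic notions

Let $\mathcal G=(V,E)$ be an undirected graph on $n$ vertices, marked by a partition $V=\Delta\cup\Gamma$ into discrete and continuous variables. Each discrete variable has a finite non-empty set of levels, and a configuration is written $x=(i,y)$. For $C\subseteq V$, the set of neighbours of $C$ outside $C$ is $\mathrm{bd}(C)$, and $\mathcal G-C$ is the graph with $C$ deleted.

### 2.1 Potentials and CG–regressions

A *potential* on $\mathcal G$ is a function

$$h(i,y)=\alpha(i)+\beta(i)^\top y-\tfrac12y^\top\Omega(i)y,$$

presented as a list of terms of the forms $u(i_d)$, $u(i_d)y_v$ and $u(i_d)y_vy_{v'}$, with $v=v'$ allowed. Here $d\subseteq\Delta$, $u$ is a table of rational numbers, and the variables of each term form a complete set in $\mathcal G$. Interactions that vanish need not be listed. The potential is *pairwise* if each term has at most two variables, and *homogeneous* if $\Omega(i)$ does not depend on $i$.

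When every $\Omega(i)$ is positive definite, put

$$\kappa(h)=\sum_i\int e^{h(i,y)}\,dy .$$

Then $e^h/\kappa(h)$ is a CG density. Given the cell $i$, the continuous variables are normal with covariance $\Sigma(i)=\Omega(i)^{-1}$ and mean $\xi(i)=\Sigma(i)\beta(i)$.

For covariates $c\subseteq V$ and responses $a=V\setminus c$, the CG–regression is

$$\log f(x_a\mid x_c)=h(x_a,x_c)-\log\kappa\{h(\cdot,x_c)\}.$$

The function $h(\cdot,x_c)$ is a potential on the *response graph* $\mathcal G-c$. Conversely, every potential on the response graph defines a regression that ignores its covariates. Evaluating the likelihood of a regression therefore amounts to computing $\log\kappa$ on its response graph, and in §§ 2–3 the graph $\mathcal G$ plays this role.

### 2.2 The computational problem

**Definitions:**

1. A potential has *scale* at most $R$, for an integer $R\ge2$, if all table entries lie in $[-R,R]$ and $\Omega(i)\succeq R^{-1}I$ for every $i$.
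2. Its *size* $N$ is $R$ plus the length of its description, which lists the graph, the levels and the tables. A valid $R$ is supplied with the input.
3. A class of marked graphs is *tractable* if some algorithm, given a potential on a graph of the class and an integer $p\ge 1$, computes $\log\kappa(h)$ to within $2^{-p}$ in time polynomial in $N+p$.

Time is measured in bit operations. The size includes $R$ itself rather than $\log R$. Polynomial time thus has its usual meaning for *well-scaled* models, those in which $R$ is polynomial in the length of the description.

There are at most $N$ terms, with entries bounded by $N$. Hence $\|\beta(i)\|\le N^2$ and $\|\Omega(i)\|\le2N^2$, so that for all $i$

$$\|\xi(i)\|\le N^3,\qquad (2N^2)^{-1}I\preceq\Sigma(i)\preceq NI. \tag{1}$$

Our main lower bound uses the standard conjecture FPT $\neq$ W[1] (Downey and Fellows, 1999). It says that no algorithm decides whether a graph on $\nu$ vertices has a complete set of size $k$ in time $F(k)\nu^{O(1)}$ with $F$ computable. A class of graphs is *recursively enumerable* if some algorithm lists its members.

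### 2.3 Collapsing, widths and grids

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every vertex and edge lies in a bag and the bags containing any given vertex form a subtree. The treewidth $\mathrm{tw}$ is the least possible value of the largest bag size minus one; for the empty graph we take it to be 0. We use two standard facts. Every complete set lies in a bag. For every vertex set $T$, there is a bag whose deletion leaves no component with more than half of $T$.

For $\Delta\subseteq S\subseteq V$, let $\mathcal G^{(S)}$ be the subgraph on $S$ with the boundary of every component of $\mathcal G-S$ made complete. These are the edges that must be added for the model to be collapsible onto $S$ (Frydenberg, 1990).

**Definition:** The *strong width* of $\mathcal G$ is $\mathrm{tw}(\mathcal G^{(\Delta)})$. Its *weak width* is

$$w(\mathcal G)=\min_{\Delta\subseteq S\subseteq V}\mathrm{tw}(\mathcal G^{(S)}).$$

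Every strong triangulation contains $\mathcal G^{(\Delta)}$, so the classical algorithms are exponential in the strong width. The weak width is at most the strong width and at most $\mathrm{tw}(\mathcal G)$. Keeping $S$ fixed shows that it does not increase when vertices or edges are deleted, or when a discrete vertex is marked continuous. Essentially the same parameter, for an arbitrary distinguished vertex set, was studied in graph theory by Jansen and Swennenhuis (2024) and Hodor et al. (2024).

A *grid* in $\mathcal G$ is a rectangular array of disjoint non-empty connected vertex sets, with an edge between any two sets that are horizontal or vertical neighbours in the array. A row is *rooted* if its first set contains a discrete vertex.

A *separation* is a pair $(A,B)$ of edge-disjoint subgraphs with union $\mathcal G$, and its order is $|V(A)\cap V(B)|$. A *tangle of order* $\theta$ is a set of separations of order less than $\theta$ such that:

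- it contains $(A,B)$ or $(B,A)$ for every separation of order less than $\theta$;
- $A_1\cup A_2\cup A_3\ne\mathcal G$ for any three members $(A_j,B_j)$;
- $V(A)\ne V$ for every member $(A,B)$.

We need the following case of the rooted grid theorem of Marx et al. (2017).

**Theorem 1** *For every $g$ there is a $\theta\ge g$ with the following property. Let $\mathcal T$ be a tangle of order at least $\theta$ in $\mathcal G$, and let $Z$ be a set of $g$ vertices. Suppose that no $(A,B)\in\mathcal T$ of order less than $g$ has $Z\subseteq V(A)$. Then $\mathcal G$ has a $g\times g$ grid in which every set of the first column contains a vertex of $Z$.*

## 3 Tractability of graphical CG–regressions

We begin with the algorithm. The first lemma gives one small lattice that integrates all the exponentially many Gaussian components at once, with small relative error. It is a form of the exponential convergence of the trapezoidal rule (Trefethen and Weideman, 2014).

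**Lemma 1** *Let $\varphi$ be an $m$-variate normal density whose mean satisfies $\|\xi\|_\infty\le\mu$ and whose covariance satisfies $\sigma_0^2I\preceq\Sigma\preceq\sigma_1^2I$. For $0<\varepsilon\le1$ let*

$$\ell=\log(16m/\varepsilon),\qquad 0<\delta\le\pi\sigma_0\sqrt{2/\ell},\qquad L\ge\mu+\sigma_1\sqrt{2\ell},$$

*and put $\Lambda=\delta\mathbb Z\cap[-L,L]$. Then $|\delta^m\sum_{y\in\Lambda^m}\varphi(y)-1|\le\varepsilon$.*

**Proof:** By Poisson summation, whatever the mean,

$$\Big|\delta^m\sum_{y\in\delta\mathbb Z^m}\varphi(y)-1\Big|\le\sum_{k\in\mathbb Z^m\setminus\{0\}}e^{-2\pi^2k^\top\Sigma k/\delta^2}\le(1+3e^{-\ell})^m-1\le\varepsilon/2 .$$

The function $\varphi(y)e^{t(y_v-\xi_v)}$ is $e^{t^2\Sigma_{vv}/2}$ times a normal density with the same covariance. Its lattice sum, multiplied by $\delta^m$, is therefore at most $2e^{t^2\sigma_1^2/2}$. Taking $t=\pm\sqrt{2\ell}/\sigma_1$ shows that the points with $\pm(y_v-\xi_v)>\sigma_1\sqrt{2\ell}$ contribute at most $2e^{-\ell}$ for each sign and each $v$. Restricting the sum to $\Lambda^m$ thus loses at most $4me^{-\ell}=\varepsilon/4$. ∎

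We must also find a good set $S$. Call $T\subseteq V$ *$r$-linked* if, whenever $|X|\le r$, some component of $\mathcal G-X$ contains more than half of $T$. The next proof adapts the separator recursion of Robertson and Seymour (1995).

**Lemma 2** *Given $r\ge1$, one can find in time $n^{O(r)}$ either (a) a set $S\supseteq\Delta$ and a tree decomposition of $\mathcal G^{(S)}$ with at most $n$ bags, each of size at most $8r+1$, or (b) an $r$-linked set $T\subseteq\Delta$ of size $4r+1$. Outcome (b) implies $w(\mathcal G)\ge r$.*

**Proof:** We recursively process connected sets $C$ that meet $\Delta$ and have $|\mathrm{bd}(C)|\le4r$, starting with the components of $\mathcal G$ that meet $\Delta$. Choose $v\in C$ and put $U=\mathrm{bd}(C)\cup\{v\}$. If $|U|\le4r$, put $X=\emptyset$. Otherwise $|U|=4r+1$, and Menger's theorem leaves two cases.

1. Some set $X$ of at most $4r$ vertices meets every path from $U$ to $\Delta$.
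2. There are $4r+1$ disjoint paths joining $U$ to a set $T\subseteq\Delta$ of the same size. Test by exhaustive search whether $T$ is $r$-linked, and stop if it is. If it is not, we find $X$ with $|X|\le r$ such that each component of $\mathcal G-X$ contains at most $2r$ vertices of $T$. At most $r$ of the paths meet $X$, so each component contains at most $3r$ vertices of $U$.

Create the bag $B=U\cup(X\cap C)$, which has at most $8r+1$ vertices. Every component $C'$ of $C\setminus B$ has its boundary in $B$. Discard those that do not meet $\Delta$.

The others satisfy $|\mathrm{bd}(C')|\le4r$. This is clear if $|U|\le4r$. In case 1 we have $\mathrm{bd}(C')\subseteq X$, since a neighbour in $U\setminus X$ would give a path to $\Delta$ avoiding $X$. In case 2 the boundary consists of vertices of $X$ and of vertices of $U$ in a single component of $\mathcal G-X$. Process each such $C'$ and make its bag a child of $B$.

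Each step uses a new vertex $v$, so there are at most $n$ steps. Join the initial bags into a tree and let $S$ be the union of all bags. The bags arising from $C'$ lie in $C'\cup\mathrm{bd}(C')$, and the first of them contains $\mathrm{bd}(C')$. By induction they form a tree decomposition of the subgraph on $S$. Each component of $\mathcal G-S$ is either a discarded set, whose boundary lies in a bag, or a continuous component of $\mathcal G$. This gives (a).

Finally, suppose that $\mathrm{tw}(\mathcal G^{(S)})<r$ for some $S\supseteq\Delta$, and let $T\subseteq\Delta$. Some bag $X$ with $|X|\le r$ leaves no component of $\mathcal G^{(S)}-X$ with more than half of $T$. Vertices of $S$ that are connected in $\mathcal G-X$ are also connected in $\mathcal G^{(S)}-X$. Hence $T$ is not $r$-linked. ∎

**Lemma 3** *For a potential of size $N$ on a graph of weak width $w$, the value $\log\kappa(h)$ can be computed to within $2^{-p}$ in time $(N+p)^{O(w+1)}$.*

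**Proof:** Apply Lemma 2 with $r=1,2,\dots$ until (a) occurs. This happens for some $r\le w+1$, so the bags have size at most $8w+9$.

Let $C$ be a component of $\mathcal G-S$. The terms that involve $C$ involve only $C\cup\mathrm{bd}(C)$. Their sum is $\eta^\top y_C-\frac12y_C^\top\Omega_{CC}y_C$, where $\eta$ and $\Omega_{CC}$ depend on $x_{\mathrm{bd}(C)}$. Integration over $y_C$ gives the factor

$$(2\pi)^{|C|/2}(\det\Omega_{CC})^{-1/2}\exp(\tfrac12\eta^\top\Omega_{CC}^{-1}\eta).$$

After all these integrations we have a function $\psi(i,y_{S\cap\Gamma})$ that is a product of positive factors, each depending on one bag. At a rational point, each factor can be evaluated in polynomial time by linear algebra.

For each $i$, the function $\psi(i,\cdot)$ is a positive multiple of a marginal density of the normal law with parameters $\xi(i),\Sigma(i)$. Put $m=|S\cap\Gamma|$ and $\varepsilon=2^{-p-2}$. By (1), Lemma 1 applies to all these densities with the same rational lattice $\Lambda$, of size polynomial in $N+p$. If $m=0$, no lattice is needed. Summing over $i$ gives

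$$\Big|\delta^m\sum_i\sum_{y\in\Lambda^m}\psi(i,y)-\kappa(h)\Big|\le\varepsilon\,\kappa(h).$$

Every variable in this sum has polynomially many values. Eliminating variables from the leaves of the tree decomposition evaluates it in $J=(N+p)^{O(w+1)}$ additions and multiplications. All numbers involved are positive and have polynomially bounded logarithms. There is no cancellation, so floating point arithmetic with $p+O(\log J)$ significant bits adds a relative error of at most $\varepsilon/2$. Taking the logarithm completes the computation. ∎

We turn to the converse. Its graph-theoretic part is known (Hodor et al., 2024), and we include a short derivation from Theorem 1.

**Lemma 4** *For every $g$, each marked graph of sufficiently large weak width has a $g\times g$ grid with all rows rooted.*

**Proof:** Take $\theta$ from Theorem 1 and put $r=3\theta$. If $w(\mathcal G)>8r$, Lemma 2 gives an $r$-linked set $T\subseteq\Delta$ of size $4r+1$. For $|X|\le r$, let $K(X)$ be the component of $\mathcal G-X$ containing more than half of $T$. Note that $K(X')\subseteq K(X)$ when $X\subseteq X'$.

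Let $\mathcal T$ consist of the separations $(A,B)$ of order less than $\theta$ for which $V(A)$ contains less than half of $T$. Equivalently, $V(A)$ is disjoint from $K(V(A)\cap V(B))$. This holds for one orientation of each separation. Given three members, let $X$ be the union of their separators. Then $K(X)$ avoids all three sets $V(A_j)$. Hence $\mathcal T$ is a tangle.

Choose $Z\subseteq T$ maximal subject to $|Z|\le g$ and to the condition that no $(A,B)\in\mathcal T$ of order less than $|Z|$ has $Z\subseteq V(A)$. Suppose $|Z|<g$. Call a member of $\mathcal T$ *tight* if it has order at most $|Z|$ and $Z\subseteq V(A)$. By maximality, each vertex of $T\setminus Z$ lies in $V(A)$ for some tight member.

Let $(A,B)$ and $(A',B')$ be tight. The orders of $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ sum to at most $2|Z|$. The first has order at least $|Z|$, since otherwise it would belong to $\mathcal T$ and contradict the choice of $Z$. So the second has order at most $|Z|$. Its reverse is not in $\mathcal T$, because $A\cup A'\cup(B\cap B')=\mathcal G$. It is therefore tight.

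Repeated unions now give a member of $\mathcal T$ with $T\subseteq V(A)$, which is impossible. Thus $|Z|=g$ and Theorem 1 applies. ∎

The usual hardness proofs for discrete models place arbitrary constraints throughout a grid. That is not possible here, since the grid may be Gaussian everywhere except at its roots. Instead we use the grid to impose an arbitrary linear system on the roots.

A *list system* consists of a matrix $A\in\{-1,0,1\}^{r\times m}$, a vector $b\in\{0,1\}^r$, and non-empty lists $L_1,\dots,L_m\subseteq\{0,\dots,M\}$, where $M\ge1$. It is *solvable* if $Ax=b$ for some $x\in L_1\times\dots\times L_m$.

**Lemma 5** *Suppose we are given a list system and a grid in $\mathcal G$ with $3m$ rows and $3r$ columns. For each $j\le m$, let the first set of row $3j-1$ contain a discrete vertex $\rho_j$. In time polynomial in $n+M$ one can construct a homogeneous pairwise potential $h$ on $\mathcal G$, of size polynomial in $n+M$, such that*

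$$\kappa(h)\ge\kappa_0\ \text{ if the system is solvable},\qquad\kappa(h)\le e^{-81}\kappa_0\ \text{ otherwise},$$

*where $\kappa_0=(2\pi)^{|\Gamma|/2}(\det\Omega)^{-1/2}$. The set of levels of $\rho_j$ is $L_j$.*

**Proof:** Note that $n\ge9mr$. Introduce real *signals* $x_{je}$ for $j\le m$, $e\le r+1$, signals $s_{je}$ for $j\le m+1$, $e\le r$, and signals $t_{je}$ for $j\le m$, $e\le r$. Write $\zeta$ for the vector of all signals. Let $q(\zeta)$ be the sum of the squares of the residuals

$$t_{je}-x_{je}-s_{je},\qquad x_{j,e+1}-t_{je}+s_{je},\qquad s_{j+1,e}-t_{je}-(A_{ej}-1)x_{je} \tag{2}$$

for $j\le m$, $e\le r$, and of the residuals $s_{1e}$ and $s_{m+1,e}-b_e$ for $e\le r$.

The first two expressions in (2) add up to $x_{j,e+1}-x_{je}$. The first and third add up to $s_{j+1,e}-s_{je}-A_{ej}x_{je}$. Thus the unknowns travel horizontally while the left sides of the equations accumulate vertically. This is a real version of the planar crossover built from three exclusive-or gates (McColl, 1981).

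Put $x_j=x_{j1}$. Let $\zeta^*(x)$ be the signal vector with these $x_j$ for which (2) and all $s_{1e}$ vanish. Its entries are bounded by $m\|x\|_\infty$, and are integers when $x$ is integral. Each residual is at most $\sqrt q$ in absolute value. Hence the $x$-, $s$- and $t$-signals differ from those of $\zeta^*(x)$ by at most $2r\sqrt q$, $5mr\sqrt q$ and $8mr\sqrt q$ respectively. It follows that

$$\|\zeta\|_\infty\le n(\|x\|_\infty+\sqrt q),\qquad\|Ax-b\|_\infty\le n\sqrt q. \tag{3}$$

Next divide the grid into $3\times3$ blocks, and label the sets in block $(j,e)$ by

$$\begin{matrix}x_{je}&s_{je}&s_{je}\\ x_{je}&t_{je}&x_{j,e+1}\\ x_{je}&s_{j+1,e}&\text{(none)}\end{matrix}$$

The *region* of a signal is the union of the sets bearing its label. Regions are disjoint and connected. Two signals that occur in the same residual have adjacent regions. Choose a representative vertex in each region, taking $\rho_j$ for $x_{j1}$.

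Give each vertex $v$ a numerical value $z_v$. For continuous $v$ this is $y_v$. The levels of $\rho_j$ are the elements of $L_j$. Other discrete vertices in regions have as levels the integers in $[-mM,mM]$, and the remaining discrete vertices have levels 0 and 1. From now on $\zeta$ is the vector of values of the representatives.

Let $D(z)$ be the sum of $(z_v-z_{v'})^2$ over the edges of a spanning tree of each region, plus the sum of $z_v^2$ over vertices in no region. Within a region, every value is within $\sqrt{nD}$ of that of the representative.

Expand $q(\zeta)$, and replace each product of two different signals by $z_vz_{v'}$ for an edge $vv'$ joining their regions. Call the result $\tilde q(z)$. The absolute coefficients of the replaced products sum to at most $22mr\le3n$. By (3), for all real $z$,

$$\begin{aligned}|\tilde q-q|&\le3n\big(2\|\zeta\|_\infty\sqrt{nD}+nD\big)\le6n^3(\|x\|_\infty+\sqrt q)\sqrt D+3n^2D\\&\le\frac{\|x\|_\infty^2}{4n^2M^2}+\frac q2+(36n^8M^2+18n^6+3n^2)D.\end{aligned}$$

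Therefore $H=\tilde q+58n^8M^2D$ satisfies

$$H\ge\frac q2+D-\frac{\|x\|_\infty^2}{4n^2M^2}. \tag{4}$$

Define $h=-8n^4M\,H$. This is a homogeneous pairwise potential on $\mathcal G$ with polynomially bounded tables.

To bound its scale, observe that the quadratic part of $H$ is $H$ itself with $b=0$. Apply (3) and (4) with $b=0$ to a vector $z$ that vanishes on $\Delta$. Then $x=0$, so $|z_v|\le n(\sqrt q+\sqrt D)$ for each $v$, and $\|z\|^2\le4n^3H$. Hence $\Omega\succeq I$, and the size of $h$ is polynomial.

Since $h$ is homogeneous, Gaussian integration gives

$$\kappa(h)=\kappa_0\sum_i\exp\{-8n^4M\min_yH(i,y)\}.$$

If $x$ solves the system, give each region its value in $\zeta^*(x)$ and all other vertices the value 0. Then $H=0$, so $\kappa(h)\ge\kappa_0$.

If there is no solution, then $\|Ax-b\|_\infty\ge1$ in every cell. So $q\ge n^{-2}$ by (3), and $H\ge1/(4n^2)$ by (4). There are at most $(nM)^n\le e^{n^2M}$ cells. Thus $\kappa(h)\le\kappa_0e^{-n^2M}\le\kappa_0e^{-81}$. ∎

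We can now state the main result. The scheme of searching the class for a grid is that of Grohe et al. (2001). Encoding edges by sums of vertex labels is also a familiar device; compare Abboud et al. (2014).

**Theorem 2** *Let $\mathcal C$ be a recursively enumerable class of marked graphs. Let the numbers of levels be unrestricted, and let the size $N$ include the scale, as in § 2.2.*

*(i) If the weak width is at most $w$ on $\mathcal C$, then $\log\kappa(h)$ can be computed to within $2^{-p}$ in time $(N+p)^{O(w+1)}$ for all potentials on $\mathcal C$.*

*(ii) If the weak width is unbounded on $\mathcal C$ and FPT $\ne$ W[1], then no algorithm computes $\log\kappa(h)$ to within 1 in time $F(\mathcal G)N^{O(1)}$ with $F$ computable, even for homogeneous pairwise potentials on $\mathcal C$.*

*In particular, if FPT $\ne$ W[1], then $\mathcal C$ is tractable if and only if its weak width is bounded.*

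**Proof:** Part (i) is Lemma 3. For (ii), take $k\ge2$ and a graph $\mathcal H$ on $\{1,\dots,\nu\}$ with at least one edge. Put $\sigma(u)=u+3\nu u^2$. The sum $\sigma(u)+\sigma(v)$ determines $u+v$ and $u^2+v^2$, and hence the unordered pair $u,v$.

Form a list system with unknowns

$$x_j\in\{\sigma(u):1\le u\le\nu\},\qquad x_{jl}\in\{\sigma(u)+\sigma(v):uv\text{ an edge of }\mathcal H\}$$

for $j\le k$ and $j<l\le k$, and with equations $x_j+x_l-x_{jl}=0$. It is solvable exactly when $\mathcal H$ has a complete set of size $k$. Its dimensions $m$ and $r$ depend only on $k$, and we may take $M=8\nu^3$.

Enumerate $\mathcal C$, searching each graph exhaustively for the grid required in Lemma 5. By Lemma 4 the search ends, in a time depending only on $k$. Lemma 5 then gives a potential of size $F_1(k)\nu^{O(1)}$, where $F_1$ is computable and the exponent is an absolute constant. The number $\log\kappa_0$ can be computed in polynomial time. An algorithm as in (ii) would therefore decide the existence of a complete set of size $k$ in time $F_2(k)\nu^{O(1)}$ with $F_2$ computable. ∎

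## 4 Implications for likelihood inference

Didelez and Edwards (2004) call a CG–regression *weak* when its responses do not form a strong collection. In general such a regression cannot be fitted through a single joint model, and they use the TM algorithm of Edwards and Lauritzen (2001).

Its T–step computes the conditional expectations of the *canonical statistics*. Such a statistic is obtained from a term of $h$ by replacing the table with the indicator of one of its cells. Theorem 2 determines when this step is feasible. Only the response graph matters, however many covariates there are and however they are attached.

**Corollary 1** *Assume FPT $\ne$ W[1], and let $\mathcal C$ be a recursively enumerable class of response graphs, with unrestricted numbers of levels. Say that a quantity is efficiently computable if it can be found to within $2^{-p}$ in time polynomial in $N+p$. The following are equivalent:*

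- *(i) $\mathcal C$ has bounded weak width.*
- *(ii) $\log\kappa$, and so the log-likelihood, is efficiently computable.*
- *(iii) The expectations of the canonical statistics are efficiently computable.*
- *(iv) The marginal probabilities of single discrete responses are efficiently computable.*

*The implications from (i) to (ii)–(iv) need no complexity assumption.*

**Proof:** Theorem 2 shows that (i) and (ii) are equivalent.

Assume (ii). For a canonical statistic $T$, put $\Phi(\gamma)=\log\kappa(h+\gamma T)$. For $0\le\gamma\le1/(4N)$ this potential has scale at most $2R$. As in (1), its cell means and covariances are polynomially bounded. Hence so is the variance $\Phi''(\gamma)$. Taking $\gamma=2^{-p}N^{-O(1)}$, the quotient $\{\Phi(\gamma)-\Phi(0)\}/\gamma$ approximates $ET=\Phi'(0)$ as closely as required. It suffices to know $\Phi$ to $O(p+\log N)$ digits, so (iii) holds.

Adding zero terms for the single discrete variables shows that (iii) implies (iv).

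Assume (iv). Treat the discrete variables in turn. For each, find a level of probability at least $1/(2N)$, record this probability, and delete the other levels. This ends at a single cell $i$. Then $\kappa(h)$ is the Gaussian integral $\int e^{h(i,y)}dy$ divided by the product of the recorded probabilities. Knowing each of these to $p+O(\log N)$ digits gives (ii). ∎

Observing some of the responses deletes their vertices, which cannot increase the weak width. Bounded weak width therefore also gives the likelihood of incomplete observations, provided the observed values are polynomially bounded. It gives polynomial-time fitting as well.

**Corollary 2** *Let $h_\theta=\sum_{k=1}^{d}\theta_kT_k$, for fixed terms $T_k$, be a CG–regression model whose response graph has weak width $w$. Let $l(\theta)$ be the log-likelihood of complete rational data bounded by $R$. Let $K\subseteq[-R,R]^d$ be closed and convex, have a polynomial-time membership test, and contain a given ball of radius $1/R$. Suppose that $h_\theta(\cdot,x_c)$ has scale at most $R$ for all $\theta\in K$ and all observed $x_c$. Then a point $\theta\in K$ with $l(\theta)\ge\max_Kl-2^{-p}$ can be found in time $(N+p)^{O(w+1)}$, where $N$ is $R$ plus the length of the input.*

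**Proof:** The function $l$ is concave, and $|l|\le B$ on $K$ for a number $B$ polynomial in $N$. The convex body

$$\{(\theta,t):\theta\in K,\ -B-2\le t\le l(\theta)\}$$

has polynomial diameter and contains a known ball of radius $1/R$. Lemma 3 supplies a weak membership oracle for it. For such a body, weak linear optimisation takes oracle-polynomial time (Grötschel et al., 1988, § 4.3).

Maximise $t$ with tolerance $\eta$, and move the resulting point a fraction $O(R\eta)$ of the way to the centre of the ball. The new point lies in the body, and its value is within $\eta N^{O(1)}$ of the maximum. Take $\eta=2^{-p}N^{-O(1)}$. ∎

**Examples:**

Consider responses $(I_t,Y_t)$, $t=1,\dots,100$, with $I_t$ binary and with edges $I_tY_t$, $I_tI_{t+1}$ and $Y_tY_{t+1}$. The continuous responses form one component adjacent to all the $I_t$. Every strong triangulation therefore has a table with $2^{100}$ cells. The weak width is at most 2, as the bags $\{I_t,Y_t,Y_{t+1}\}$ and $\{I_t,I_{t+1},Y_{t+1}\}$ show.

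Suppose the bounds of Lemma 1 hold in all cells with $\sigma_1=2\sigma_0$ and $\mu=5\sigma_0$. For $\varepsilon=10^{-8}$ we have $\ell<25.8$, and 45 lattice points per variable suffice. Tables of at most $2\times45^2=4050$ cells then give $\kappa$ with relative error at most $10^{-8}$, apart from rounding.

Now attach to each $Y_t$ its own large complete set of further continuous responses. The treewidth and the strong width are both large. Collapsing over the new responses shows that the weak width is still at most 2.

For a contrasting case, take a square lattice of continuous responses and attach a binary leaf to each vertex on one side. The graph is planar, and no two discrete responses are adjacent. The proof of the next theorem shows that these models are nevertheless NP-hard.

## 5 Binary responses and chain graphs

Theorem 2(ii) lets the numbers of levels grow. For a natural type of graph class this is unnecessary. Call $\mathcal C$ *minor-closed* if it is closed under deleting vertices and edges and under contracting edges, where a merged vertex is discrete if either end was discrete.

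**Theorem 3** *Let $\mathcal C$ be minor-closed. If its weak width is bounded, it is tractable. Otherwise, computing $\log\kappa(h)$ to within 1 is NP-hard for well-scaled homogeneous pairwise potentials on $\mathcal C$ in which all discrete variables are binary.*

**Proof:** The first claim is Lemma 3. For the second, Lemma 4 and contraction show that $\mathcal C$ contains, for every $g$, a $g^2\times g^2$ square lattice whose first column is discrete. Divide it into $g\times g$ blocks.

If every block has a discrete vertex, contracting the blocks gives a wholly discrete $g\times g$ lattice. Otherwise some block is wholly continuous. Follow each of its rows to the left as far as the first discrete vertex. Contract the part of each such path outside the block, and delete everything else. This gives a continuous $g\times g$ lattice with a discrete leaf at each vertex of its first column. One of the two outcomes occurs for infinitely many $g$. By closure, $\mathcal C$ then contains the corresponding graph for all $g$.

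In the first case $\mathcal C$ contains every planar graph with all vertices discrete, since every planar graph is a minor of a square lattice. On such a graph take $i_v\in\{0,1\}$ and

$$h(i)=(n+3)\Big(\sum_vi_v-2\sum_{vv'\in E}i_vi_{v'}\Big).$$

If the largest independent set has size $k$, then $(n+3)k\le\log\kappa(h)\le(n+3)k+n\log2$. An approximation to within 1 determines $k$, and finding $k$ is NP-hard (Garey et al., 1976).

In the second case take an instance $Ax=\mathbf 1$, $x\in\{0,1\}^m$, of the NP-complete exact cover problem (Karp, 1972). The class contains the continuous $3m\times3r$ lattice with leaves only at the rows $3j-1$. Regard each leaf as part of the first set of its row, and apply Lemma 5 with $M=1$. The leaves are the only discrete vertices, and they are binary. The potential has polynomial size. ∎

We finally allow regressions to be combined in a chain graph model. Let $f=\prod_\tau f_{\tau\mid\mathrm{pa}(\tau)}$, where the sets $\tau$ form an ordered partition of $V$. Each factor is a CG–regression of $\tau$ on a set $\mathrm{pa}(\tau)$ of earlier variables. The *moral graph* is the union of the graphs of these regressions, with each $\mathrm{pa}(\tau)$ made complete. Discrete responses may have continuous covariates, so $f$ need not be CG.

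In the moral graph, mark as discrete every covariate of a regression that has a discrete response. Didelez and Edwards (2004, Theorem 3) use a similar change of marks. Let $w$ be the weak width of the resulting graph.

**Theorem 4** *Suppose that in each regression the table entries are bounded by $R$ and the precision matrices of the continuous responses are at least $R^{-1}I$. Suppose also that $f(i,y)\le\exp(R-\|y\|^2/R)$ everywhere. For any $c\subseteq V$ and any rational $x_c$ with continuous entries bounded by $R$, the log marginal density $\log f_c(x_c)$ can be computed to within $2^{-p}$ in time $(N+p)^{O(w+1)}$. Here $N$ is $R$ plus the length of the input.*

**Proof:** Obtain $S$ and a tree decomposition from Lemma 2 for the re-marked graph. Write $\kappa_\tau$ for the normalising function of the regression of $\tau$.

If $\tau\subseteq\Gamma$, then $\log\kappa_\tau$ is an explicit quadratic in the continuous covariates. Its coefficients depend on the discrete covariates, which lie in one bag. If $\tau$ meets $\Delta$, all arguments of $\kappa_\tau$ lie in one bag. The response graph of $\tau$ has weak width at most $w$, so Lemma 3 evaluates $\kappa_\tau$ at polynomially bounded arguments.

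Thus $\log f$ is quadratic in the variables outside $S$, and the tail bound makes its precision matrix in these variables at least $2R^{-1}I$. Substitute $x_c$, and integrate out the unobserved variables outside $S$ as in Lemma 3. The result $\psi$ factorises over the bags. In each cell it has the form

$$\psi=e^{Q_0}\Big/\prod_{\tau:\,\tau\cap\Delta\neq\emptyset}\ \sum_je^{Q_{\tau j}}.$$

Here the $Q$'s are real quadratics with polynomially bounded coefficients, and each sum has at most $N^n$ terms. Integrating over a unit cube shows that $f_c(x_c)\ge\exp(-N^{O(1)})$. By the tail bound, we may then restrict the remaining continuous variables to a box of side polynomial in $N+p$, with relative error at most $2^{-p-3}$.

There is an $\eta$, with $1/\eta$ polynomial in $N+p$, that has the following property. At any point of the box, adding a complex number of modulus at most $\eta$ to one coordinate multiplies each $e^Q$ by a number within $1/(10n)$ of 1. The same then holds for each sum, because its terms are positive at the original point. So $\psi$ is holomorphic on this disc and changes by a factor within $1/2$ of 1.

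By Cauchy's estimates, the Taylor polynomial of degree $k-1$ at the midpoint of an interval of length $\eta$ approximates $\psi$ on that interval with relative error $O(2^{-k})$. The $k$-point Gauss–Legendre rule has positive weights and integrates this polynomial exactly. Its relative error for $\psi$ is therefore also $O(2^{-k})$.

Divide each side of the box into such intervals, and apply the rule to one coordinate at a time with $k=p+O(\log N)$. By positivity, the total relative error is $O(n2^{-k})$. The logarithmic derivatives of $\psi$ are polynomially bounded on the box, so the nodes and weights may be rounded to polynomially many digits. Each variable now has polynomially many values, and the sum is evaluated on the tree decomposition as in Lemma 3. ∎

## 6 Discussion

Collapsibility describes when a margin keeps its CG form. For well-scaled models, efficient computation requires much less than that. A continuous variable that separates discrete ones can be kept in the junction tree at polynomial cost, while large Gaussian parts with small boundaries are integrated exactly. Under the assumptions of Theorem 2, the only obstruction is a large grid with many rooted rows.

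The restrictions in the results have different standing. Unless P = NP, the dependence on the scale cannot be made logarithmic. Indeed, following Lerner and Parr (2001), a large negative multiple of $\sum_j(y_j-y_{j-1}-a_ji_j)^2$, with binary $i_j$ and both end values of $y$ fixed, encodes subset sum on a graph of treewidth 2. Growth in the numbers of levels is also needed for Theorem 2(ii) as stated, because binary models can be evaluated in time $2^{|\Delta|}(N+p)^{O(1)}$. On the other hand, Corollary 2 and Theorem 4 are upper bounds only. We have not shown that their width conditions are necessary.

Two questions remain open. The first is which classes are tractable when the scale may be exponentially large. The second is whether the exponent must be nearly linear in the weak width on every class, as Marx (2010) showed for treewidth in the discrete case under the exponential time hypothesis. His argument lets a vertex separate several pieces of information that pass through it, and a Gaussian vertex has no evident way of doing this.
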